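\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\Wfin}{W_{\mathrm{fin}}}
\newcommand{\hull}{\widehat W}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\Sig}{\mathbf\Sigma^0_2}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Out}{\mathrm{Out}}

\title{Completeness for positionality without prefix-independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohlmann and Skrzypczak proved a completeness theorem for prefix-independent objectives with a weakly neutral letter: if such an objective is positional over finite arenas, then it is equivalent on finite arenas to one that is positional over arbitrary arenas.

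We determine exactly which objectives over a countable alphabet admit such a replacement, with no assumption on prefixes, neutral letters or topological complexity. The criterion consists of positionality over finite arenas, well-foundedness of an order on prefixes, and a closure property on finite graphs. When a replacement exists there is a least one, which we describe. The same holds for strategies using any fixed finite memory skeleton. For prefix-independent objectives the last two conditions are vacuous; in general neither can be omitted.

We also treat memory that may depend on the arena. A prefix-independent objective with finite memory $k$ over finite arenas has a replacement with memory at most $k(k+1)$ over arbitrary arenas, and at most $k$ if it has a weakly neutral letter.
\end{abstract}

\section{Introduction}

\subsection{Context}

\paragraph{Games.}
Eve and Adam build an infinite path in an \emph{arena}, a directed graph with edges labelled by letters of a countable alphabet $C$. Eve wants the label of the path to lie in an \emph{objective} $W\subseteq C^\omega$. The objective is \emph{positional} over a class of arenas if, in each of them, one strategy that looks only at the current vertex wins from her whole winning region.

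\paragraph{Finite and arbitrary arenas.}
Positionality depends on the class of arenas. Mean-payoff objectives are positional over finite arenas~\cite{EM79}, but three of their four usual variants are not positional over infinite ones~\cite{OS26}. Ohlmann and Skrzypczak showed that this can be repaired in considerable generality. Call $W$ and $W'$ \emph{finitely equivalent}, written $W\equiv W'$, if they give Eve the same winning region in every finite arena.

\begin{theorem}[\cite{OS26}]\label{thm:os}
If $W$ is prefix-independent, has a weakly neutral letter and is positional over finite arenas, then some prefix-independent $W'\subseteq W$ with $W'\equiv W$ is positional over arbitrary arenas.
\end{theorem}

Their witness is the \emph{finitary substitute} $\Wfin$, which collects the labels of infinite paths in finite graphs satisfying $W$. For these objectives, the theory of positionality over arbitrary arenas~\cite{Ohl23} therefore also accounts for finite games.

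\paragraph{Recent developments.}
For $\omega$-regular objectives no replacement is needed: Casares and Ohlmann proved that positionality~\cite{CO26} and memory bounds in games with neutral transitions~\cite{CO25} pass from finite to arbitrary arenas. The other results of~\cite{OS26}, a characterisation and a union theorem in $\Sig$, have been extended to Boolean combinations of $\Sig$ sets~\cite{CO25} and, for unions, to $\mathbf\Pi^0_3$ objectives without neutral letters~\cite{Sun26}. These extensions start from hypotheses on infinite arenas. We know of no earlier extension of Theorem~\ref{thm:os} to general objectives that depend on prefixes, or to memory.

\subsection{Contributions}

\paragraph{An exact completeness theorem.}
Theorem~\ref{thm:os} becomes false when prefix-independence is omitted. We show that there are precisely two obstructions.

The \emph{finitary residual} of a word $u$ is the family of those languages $K$ of finite graphs for which $uK\subseteq W$. The first obstruction is an infinite decreasing chain of finitary residuals. For the second, follow the residual along a word while allowing it to be replaced by a smaller one; we call this a \emph{drop}. A word is \emph{wasteful} if it can be read with infinitely many drops. The objective is \emph{drop-stable} if a finite graph labelled by residuals satisfies it as soon as its paths with finitely many drops do. Finally, the \emph{hull} of $W$ is
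\[
 \hull=\Wfin\cup\{w\in C^\omega\mid w\text{ is wasteful}\}.
\]
Section~\ref{sec:prelim} defines these notions relative to a finite \emph{memory skeleton} $M$, an automaton reading the labels of the play whose state Eve may consult. Ordinary positionality is the case where $M$ has one state. An \emph{$M$-completion} of $W$ is an objective $W'\equiv W$ that is $M$-positional over arbitrary arenas.

\begin{theorem}\label{thm:main}
Let $C$ be countable, let $W\subseteq C^\omega$ be any objective and let $M$ be a finite skeleton. Then $W$ has an $M$-completion if and only if
\begin{enumerate}
\item $W$ is $M$-positional over finite arenas,
\item there is no infinite strictly decreasing chain of finitary residuals, and
\item $W$ is drop-stable.
\end{enumerate}
In that case $\hull$ is the least $M$-completion under inclusion. Hence an $M$-completion can be chosen inside $W$ exactly when, in addition, $W$ contains all wasteful words.
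\end{theorem}

A prefix-independent objective admits no drops. This gives Theorem~\ref{thm:os} without the neutral letter and for every skeleton.

\begin{corollary}\label{cor:pi}
Let $C$ be countable and $M$ a finite skeleton. If $W$ is prefix-independent and $M$-positional over finite arenas, then $\Wfin\subseteq W$ is a prefix-independent $M$-completion of $W$.
\end{corollary}

The general case behaves differently. We give a $\Sig$ objective with three letters and four finitary residuals that is positional over finite arenas and has no positional completion. We also give one that has positional completions, none of which is in $\Sig$ or is included in the objective.

\paragraph{General memory.}
Our second result allows the memory structure to depend on the arena and to read its edges. Here residuals are taken for the one-state skeleton.

\begin{theorem}\label{thm:memory}
Let $C$ be countable and $k,n\in\N$. Suppose that $W$ has memory at most $k$ over finite arenas and has $n$ finitary residuals; for instance, $n=1$ if $W$ is prefix-independent. Then $\Wfin\equiv W$, and the memory of $\Wfin$ is
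\begin{enumerate}
\item at most $nk$ over arenas of any size in which Eve never moves twice in a row;
\item at most $nk(k+1)$ over arbitrary arenas;
\item at most $k$ over arbitrary arenas, if $W$ is prefix-independent and has a weakly neutral letter.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:os} is the case $k=1$ of the last item.

\paragraph{Origin of the ideas.}
The finitary substitute comes from~\cite{OS26}, and skeletons from~\cite{BLORV22}. Ordering residuals is standard for safety objectives~\cite{CFH24}. Wasteful words are the finitary counterpart of the words in the \emph{reset-stability} condition, which Casares and Ohlmann use together with well-ordered residuals to characterise positional open objectives~\cite{CO26}. Our necessity argument is of the same kind; most of our work goes into sufficiency.

Our structuration lemma adapts Ohlmann's choice arenas~\cite{Ohl21,Ohl23}. Playing according to a least signature goes back to parity games~\cite{EJ91}, and lexicographic comparisons of lists of unbounded length are used in~\cite{COV24,Sun26}. Sun~\cite{Sun26} avoids neutral letters, for prefix-independent objectives over infinite arenas, by treating non-consecutive moves of Eve in separate rounds. We borrow this idea for item~2 of Theorem~\ref{thm:memory}, and the appendix uses a related device.

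\paragraph{Structure of the paper.}
After the definitions in Section~\ref{sec:prelim}, Section~\ref{sec:main} proves Theorem~\ref{thm:main} and gives the examples. Section~\ref{sec:memory} proves Theorem~\ref{thm:memory}. The structuration lemma is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.}
The alphabet $C$ is at most countable throughout. We write $\lambda$ for the empty word, $w_{<n}$ for the prefix of $w$ of length $n$, $w_{\ge n}$ for the remaining suffix, and $x^{-1}K=\{w\mid xw\in K\}$ for a \emph{quotient} of $K$. Graphs have edges $v\re c v'$ labelled in $C$ and may have sinks. A graph is \emph{finite} if it has finitely many vertices and edges. The set of labels of infinite paths from $v$ is $L(G,v)$.

Let $\K$ be the family of languages $L(G,v)$ with $G$ finite. It is countable, contains $\emptyset$, and is closed under finite unions, $K\mapsto xK$ and $K\mapsto x^{-1}K$. Each member uses finitely many letters, has finitely many quotients, and is topologically closed by K\"onig's lemma. Each non-empty member is the language of a vertex in a finite sinkless graph. We set
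\[
 \Wfin=\bigcup\{K\in\K\mid K\subseteq W\}.
\]

\paragraph{Games.}
An \emph{arena} is a sinkless graph, of any cardinality, whose vertices are divided between Eve and Adam. The owner of the current vertex chooses the next edge. A \emph{history} is a finite path and a \emph{play} is an infinite one. A strategy of Eve assigns an outgoing edge to each history ending in one of her vertices. It \emph{wins} $W$ from $v$ if all plays from $v$ consistent with it have their label in $W$. The vertices from which she has such a strategy form her \emph{winning region}.

The objective $W$ is \emph{prefix-independent} if $c^{-1}W=W$ for all $c\in C$. A letter $\varepsilon$ is \emph{weakly neutral} if $x_0x_1\cdots\in W\iff\varepsilon x_0\varepsilon x_1\cdots\in W$ for all non-empty words $x_i$.

\paragraph{Skeletons.}
A \emph{skeleton} is a finite set $M$ with an initial state $m_0$ and an update $(m,c)\mapsto m\cdot c$, extended to words. The \emph{sort} of a word $x$, or of a history labelled $x$, is $m_0\cdot x$. An \emph{$M$-strategy} chooses its move from the last vertex and the sort of the history. We call $W$ \emph{$M$-positional} over a class of arenas if each of them has an $M$-strategy winning from all vertices of the winning region. For prefix-independent objectives and one-state $M$, restricting arenas to winning regions shows that our notions of positionality and finite equivalence are those of~\cite{OS26}.

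A graph is \emph{sorted} if each vertex has a sort in $M$ and each $c$-edge from a vertex of sort $m$ leads to a vertex of sort $m\cdot c$.

\begin{lemma}\label{lem:equiv}
If $W\equiv W'$, then $W$ and $W'$ include the same members of $\K$, and if one is $M$-positional over finite arenas then so is the other. Conversely, two objectives that are $M$-positional over finite arenas and include the same members of $\K$ are finitely equivalent.
\end{lemma}

\begin{proof}
For the first assertion, give all vertices of a finite sinkless graph to Adam. The other two follow because, in a finite arena, the labels of the plays from a vertex that are consistent with an $M$-strategy form a member of $\K$.
\end{proof}

\paragraph{Finitary residuals.}
Fix $W$ and $M$. The \emph{finitary residual}, or simply \emph{residual}, of $u\in C^*$ is
\[
 [u]=\bigl(m_0\cdot u,\ \{K\in\K\mid uK\subseteq W\}\bigr).
\]
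Let $P$ be the countable set of residuals. The first component of $p\in P$ is its \emph{sort}, and $K\in p$ means that $K$ belongs to the second. Put $p\le p'$ if the sorts are equal and every $K\in p$ satisfies $K\in p'$. Since $K\in[ux]$ is equivalent to $xK\in[u]$, the operation $[u]\cdot x=[ux]$ is well defined and preserves $\le$. The sets $F_p=\bigcup_{K\in p}K$ increase with $p$ and satisfy
\begin{equation}\label{eq:F}
 F_{[\lambda]}=\Wfin,\qquad x^{-1}F_p=F_{p\cdot x}.
\end{equation}

\paragraph{Drops.}
A \emph{run} on $w\in C^\omega$ from $p$ is a sequence of residuals with $s_0\le p$ and $s_{n+1}\le s_n\cdot w_n$ for all $n$. A step is a \emph{drop} if $s_{n+1}<s_n\cdot w_n$. By induction, $s_n\le p\cdot w_{<n}$. Let $R_p$ be the set of words having a run from $p$ with infinitely many drops. These sets also increase with $p$, and
\begin{equation}\label{eq:R}
 x^{-1}R_p=R_{p\cdot x}.
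\end{equation}
The words of $R_{[\lambda]}$ are \emph{wasteful}, and the \emph{hull} is $\hull=\Wfin\cup R_{[\lambda]}$.

A \emph{potential} on a graph is a map $\nu$ from its vertices to $P$ with $\nu(v')\le\nu(v)\cdot c$ for every edge $v\re c v'$. The edge is a \emph{drop} if the inequality is strict. We call $W$ \emph{drop-stable} if the following holds for every finite graph $G$, potential $\nu$, vertex $v$ and word $u$ with $\nu(v)\le[u]$:
\begin{quote}
if $uw\in W$ whenever $w$ labels an infinite path from $v$ with finitely many drops, then $uL(G,v)\subseteq W$.
\end{quote}

\paragraph{Structuration.}
A language $K\in\K$ is \emph{linear} if $x^{-1}K$ and $y^{-1}K$ are comparable under inclusion whenever $x$ and $y$ have the same sort. The next lemma replaces the finite structuration result used in~\cite{OS26}. It needs neither prefix-independence nor a neutral letter, and is proved in Appendix~\ref{app}.

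\begin{lemma}\label{lem:struct}
Let $W$ be $M$-positional over finite arenas. For every $K\in\K$ with $K\subseteq W$, there is a linear $K'\in\K$ with $K\subseteq K'\subseteq W$. Moreover, any two residuals of the same sort are comparable.
\end{lemma}

\section{Objectives that admit a completion}\label{sec:main}

We prove that every completion includes the hull, that the hull is $M$-positional under conditions~1 and~2, and that condition~3 then makes it finitely equivalent to $W$.

\subsection{Necessary conditions}

We use two gadgets. An \emph{entrance} labelled $u$ at a vertex $v$ is a fresh path labelled $u$ ending in $v$. Playing from the entrance means playing from the first vertex of this path, which is $v$ itself if $u=\lambda$. For a letter $c$ and a non-empty $K\in\K$, an \emph{exit} $cK$ at a vertex of Eve is a $c$-edge to a vertex with language $K$ in a fresh finite sinkless graph owned by Adam.

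If $p<p'$, there is an exit $cK$ that belongs to $p'$ but not to $p$. Indeed, take any language that belongs to $p'$ but not to $p$, and split it according to the first letter.

\begin{lemma}\label{lem:necessary}
If $W'$ is an $M$-completion of $W$, then $P$ has no infinite strictly decreasing chain and $\hull\subseteq W'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:equiv} we have $\Wfin\subseteq W'$, and taking an exit $cK$ after a history labelled $u$ wins $W'$ exactly when $cK\in[u]$.

Suppose that $[u_0]>[u_1]>\cdots$. Take one vertex of Eve and attach, for every $n$, an entrance labelled $u_n$ and an exit that belongs to $[u_n]$ but not to $[u_{n+1}]$. Eve wins from every entrance. All the $u_n$ have the same sort, so an $M$-strategy chooses the same exit after all of them. If this is exit $n$, it loses from entrance $n+1$, a contradiction.

Now let $(s_n)$ be a run on $w$ from $[\lambda]$ with infinitely many drops. We may assume $s_0=[\lambda]$. Choose $u_n$ with $[u_n]=s_n$ and $u_0=\lambda$. Give Eve a ray $v_0\re{w_0}v_1\re{w_1}\cdots$, with an entrance labelled $u_n$ at $v_n$. Whenever $s_{n+1}<s_n\cdot w_n$, attach at $v_{n+1}$ an exit that belongs to $s_n\cdot w_n$ but not to $s_{n+1}$.

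From each entrance Eve wins by following the ray through the next drop and then exiting. Take an $M$-strategy that wins $W'$ from all entrances. After entrance $n+1$ it cannot take an exit at $v_{n+1}$. Since $u_{n+1}$ and $w_{<n+1}$ have the same sort, it does not take that exit in the play from $v_0$ either. This play therefore follows the whole ray, and $w\in W'$.
\end{proof}

\subsection{Positionality of the hull}

\begin{proposition}\label{prop:hull}
If $W$ is $M$-positional over finite arenas and $P$ has no infinite strictly decreasing chain, then $\hull$ is $M$-positional over arbitrary arenas.
\end{proposition}

The proof occupies this subsection. We order the histories of winning strategies so that Eve still wins if she repeatedly replaces her history by a smaller one with the same endpoint.

By Lemma~\ref{lem:struct}, the residuals of each sort are well ordered, and $\Wfin=\bigcup_{i\in\N}K_i$ for some linear languages $K_i\subseteq W$. Fix a list $(n_i,p_i)_{i\in\N}$ of all elements of $\N\times P$, repetitions allowed, with $n_i\le i$. A pair $(p,c)$ is \emph{merging} if $p'\cdot c=p\cdot c$ for some $p'<p$.

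Fix an arena and a well-order of its edges. For each vertex in the winning region of $\hull$, fix a strategy winning from it. Let $T$ be the set of histories that start in this region and are consistent with the strategy of their first vertex. A play with all its prefixes in $T$ has its label in $\hull$.

\paragraph{Signatures.}
Let $t\in T$ have length $|t|=n$ and label $x=x_0\cdots x_{n-1}$, and write $[t]=[x]$. For $i<n$, \emph{thread $i$} of $t$ is the sequence $s_{n_i},\dots,s_n$ given by
\[
 s_{n_i}=\begin{cases}p_i&\text{if }p_i\le[x_{<n_i}],\\ [x_{<n_i}]&\text{otherwise,}\end{cases}
 \qquad s_{l+1}=s_l\cdot x_l .
\]
\emph{Block $i$} of $t$ consists of four entries, in this order.
\begin{itemize}
\item $e_i(t)$ is the edge of $t$ in position $i$, counting from $0$.
\item $d_i(t)$ is the language $x^{-1}K_i$ if this is non-empty. Otherwise it is the least number $l$ with $(x_{<l})^{-1}K_i=\emptyset$.
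\item $\theta_i(t)$ is the last value $s_n$ of thread $i$. Note that $\theta_i(t)\le[t]$.
\item $\ell_i(t)$ is the least $l\ge n_i$ such that no pair $(s_h,x_h)$ with $l\le h<n$ is merging.
\end{itemize}
The \emph{signature} $\sig(t)$ lists $[t]$ and then blocks $0,\dots,n-1$. It is cut off immediately after the first $d_i(t)$ that is a language, if there is one.

We compare only histories of the same sort. In the entries $d_i$, numbers are placed below languages, and languages are ordered by inclusion. Since $K_i$ is linear and has finitely many quotients, each entry of the signature ranges over a well-order. Put $t\preceq t'$ if $\sig(t')$ is a prefix of $\sig(t)$, or if $\sig(t)$ is smaller at the first position where the two differ. This is the Kleene--Brouwer order on signatures, so $\preceq$ is a total preorder on each sort.

A sequence $(t_k)$ in $T$, of possibly varying sorts, \emph{converges} if $|t_k|\to\infty$ and, for each $i$, the entries $e_i(t_k)$, $d_i(t_k)$ and $\ell_i(t_k)$ are eventually constant, with $d_i(t_k)$ eventually a number.

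\begin{claim}\label{cl:limit}
If $(t_k)$ converges, there are indices $i_0,i_1,\dots$ such that, for each $j$, we have $\theta_{i_{j+1}}(t_k)<\theta_{i_j}(t_k)$ for all large $k$.
\end{claim}

\begin{proof}
The eventual values of the $e_i(t_k)$ form a play, each prefix of which is a prefix of almost all $t_k$. Its label $y$ is thus in $\hull$. If $l$ is the eventual value of $d_i(t_k)$, then $(y_{<l})^{-1}K_i=\emptyset$, so $y\notin K_i$. Hence $y\notin\Wfin$, and $y$ has a run $(r_n)$ from $[\lambda]$ with infinitely many drops.

Put $N_0=0$. Given $N_j$, choose $i_j$ with $(n_{i_j},p_{i_j})=(N_j,r_{N_j})$. Then choose $N_{j+1}$ greater than the eventual value of $\ell_{i_j}(t_k)$, and hence than $N_j$, such that the step of the run ending at time $N_{j+1}$ is a drop.

Fix $j$ and let $k$ be large. The label of $t_k$ begins with $y_{<N_{j+1}}$. As $r_n\le[y_{<n}]$ for all $n$, threads $i_j$ and $i_{j+1}$ of $t_k$ start with the values $r_{N_j}$ and $r_{N_{j+1}}$. Because of the drop, the second thread is strictly below the first at time $N_{j+1}$. From that time on the first thread meets no merging pair, so the inequality stays strict until the end of $t_k$.
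\end{proof}

\begin{claim}\label{cl:wf}
Every non-empty set of histories in $T$ of the same sort has a $\preceq$-least element.
\end{claim}

\begin{proof}
Otherwise there is a strictly decreasing sequence $(t_k)$. Suppose that from some point on its signatures share their first $h$ entries. A signature with exactly $h$ entries is greater than its proper extensions, so all subsequent signatures have a further entry. That entry is non-increasing, hence eventually constant. By induction, every entry eventually exists and is constant. In particular, no $d_i$ stabilises to a language, and the sequence converges. By Claim~\ref{cl:limit}, the eventual values of the $\theta_{i_j}(t_k)$ form an infinite strictly decreasing chain in $P$, a contradiction.
\end{proof}

\paragraph{The strategy.}
For a vertex $v$ of Eve and a sort $m$, choose a least history in $T$ of sort $m$ ending in $v$, and let $\sigma(v,m)$ be the edge prescribed after it. If there is no such history, choose any edge.

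Let $f_0f_1\cdots$ be a play consistent with the $M$-strategy $\sigma$, starting in the winning region, and let $w$ be its label. We obtain inductively histories $t_k\in T$ of sort $m_0\cdot w_{<k}$ with
\begin{equation}\label{eq:shadow}
 [t_0]\le[\lambda],\qquad t_kf_k\in T,\qquad t_{k+1}\preceq t_kf_k .
\end{equation}
Indeed, start from the empty history. At a vertex of Adam keep the current history, and at a vertex of Eve replace it by the one chosen in the definition of $\sigma$. Then append the next edge of the play. It remains to prove the following.

\begin{claim}
The word $w$ belongs to $\hull$.
\end{claim}

\begin{proof}
Suppose not. By~\eqref{eq:shadow}, the sequence $([t_k])_k$ is a run on $w$ from $[\lambda]$, so $[t_k]\le[w_{<k}]$. Equations~\eqref{eq:F} and~\eqref{eq:R} then give
\begin{equation}\label{eq:tail}
 w_{\ge k}\notin F_{[t_k]}\cup R_{[t_k]}\qquad\text{for all }k.
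\end{equation}
Call an entry \emph{settled} if, for all large $k$, it occurs in both $\sig(t_{k+1})$ and $\sig(t_kf_k)$ with the same value. The first entry is settled, since the run $([t_k])_k$ has finitely many drops. We show by induction on $i$ that all entries of block $i$ are settled, and that $e_i(t_k)$, $d_i(t_k)$, $\ell_i(t_k)$ are eventually constant, with $d_i(t_k)$ a number. In what follows $k$ is always sufficiently large.

By the induction hypothesis, $|t_k|\ge i$ and $\sig(t_kf_k)$ is not cut off before block $i$. It therefore contains $e_i$ and $d_i$. The signature of $t_{k+1}$ agrees with it before block $i$ and, by~\eqref{eq:shadow}, is not a proper prefix of it. So it contains these entries too. We now treat the four entries in turn, using~\eqref{eq:shadow} and the fact that the preceding ones are settled.

\emph{The entry $e_i$.} We have $e_i(t_{k+1})\le e_i(t_kf_k)=e_i(t_k)$. This entry is thus eventually constant and settled.

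\emph{The entry $d_i$.} We have $d_i(t_{k+1})\le d_i(t_kf_k)$. Suppose that $d_i(t_k)$ is a language for all $k\ge k_0$, with $k_0$ large. Then so is $d_i(t_kf_k)$, and
\[
 \emptyset\ne d_i(t_{k+1})\subseteq w_k^{-1}d_i(t_k)\qquad(k\ge k_0).
\]
Every prefix of $w_{\ge k_0}$ therefore extends to a word of the closed set $d_i(t_{k_0})$, so $w_{\ge k_0}\in d_i(t_{k_0})$. But $d_i(t_{k_0})\in[t_{k_0}]$ because $K_i\subseteq W$, which contradicts~\eqref{eq:tail}. Hence $d_i(t_k)$ is a number for some large $k$. From then on $d_i(t_{k+1})\le d_i(t_kf_k)=d_i(t_k)$, so this entry is eventually a constant number and is settled. Both signatures now contain the rest of block $i$.

\emph{The entry $\theta_i$.} We have $\theta_i(t_{k+1})\le\theta_i(t_kf_k)=\theta_i(t_k)\cdot w_k$ and $\theta_i(t_k)\le[t_k]$. These values form a run on a suffix of $w$. By~\eqref{eq:tail} it has finitely many drops, so the entry is settled.

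\emph{The entry $\ell_i$.} Suppose that $(\theta_i(t_k),w_k)$ is merging for infinitely many $k$. At each such $k$, replace $\theta_i(t_k)$ by a smaller residual with the same image under $w_k$. The result is still a run, with a drop just before each replacement, contrary to~\eqref{eq:tail}. So eventually $\ell_i(t_{k+1})\le\ell_i(t_kf_k)=\ell_i(t_k)$, and this entry is eventually constant and settled.

This completes the induction and shows that $(t_k)$ converges. Take the indices $i_j$ of Claim~\ref{cl:limit}, and choose $k_0<k_1<\cdots$ such that for all $k\ge k_j$,
\[
 \theta_{i_j}(t_{k+1})=\theta_{i_j}(t_k)\cdot w_k
 \quad\text{and}\quad
 \theta_{i_{j+1}}(t_k)<\theta_{i_j}(t_k).
\]
Set $s_k=\theta_{i_j}(t_k)$ for $k_j\le k<k_{j+1}$. This is a run on $w_{\ge k_0}$ from $[t_{k_0}]$ that drops at each change of thread. Once more this contradicts~\eqref{eq:tail}.
\end{proof}

Proposition~\ref{prop:hull} is proved.

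\subsection{A characterisation}

The hull may be won in finite arenas where $W$ is lost. Drop-stability rules out exactly this. We use the Baire category theorem and two further standard facts~\cite{Kec95}: analytic sets have the Baire property, and a non-meagre set with the Baire property is comeagre in some non-empty open set.

\begin{lemma}\label{lem:stable}
If every $K\in\K$ included in $\hull$ is included in $W$, then $W$ is drop-stable. The converse holds when the residuals of each sort are well ordered.
\end{lemma}

\begin{proof}
Let $G,\nu,v,u$ satisfy the premise of drop-stability, and let $G'$ be $G$ without its drops. A path from $v$ with finitely many drops has its label in some $xL(G',v')$, where $x$ labels a path of $G$ from $v$ to $v'$. By the premise, $uxL(G',v')$ is included in $W$, and hence in $\Wfin$. A path with infinitely many drops has its label in $R_{[u]}$. Thus $uL(G,v)\subseteq\hull$, which proves the first assertion.

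For the converse, consider finite sorted graphs in which edges with the same source have the same label. Every $K\in\K$ is a finite union of languages $L(G,v)$ with $G$ of this form and $v$ of sort $m_0$: take as vertices the pairs of an edge and a state of $M$. It suffices to prove, for such $G$ and for $u$ and $v$ of the same sort, that
\[
 uL(G,v)\subseteq\hull\quad\Longrightarrow\quad uL(G,v)\subseteq W .
\]
We use induction on the number of edges. Every infinite path eventually stays in a strongly connected component, and its initial part can be absorbed into $u$. So we may assume that $G$ is strongly connected and has an edge.

It is enough to find a potential $\nu$ that has a drop and satisfies $\nu(v)\le[u]$. Indeed, the induction hypothesis then applies to each of the languages $uxL(G',v')$ above, and drop-stability concludes.

First consider
\[
 \mu(y)=\min\{[ux]\mid x\text{ labels a path from }v\text{ to }y\}.
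\]
This is a potential with $\mu(v)\le[u]$, so we may assume that it has no drop. For each $y$, choose a word $u_y=ux$ attaining the minimum; then $u_yL(G,y)\subseteq\hull$. Let $\Pi_y$ be the non-empty compact metric space of infinite paths from $y$.

For $K\in\K$ with $K\subseteq W$, the paths in $\Pi_y$ with label in $u_y^{-1}K$ form a closed set. Suppose that one such set has non-empty interior. By strong connectivity, some path from $y$ to $v$ has a label $x$ with $u_yxL(G,v)\subseteq K\subseteq W$. Since $\mu$ has no drop, $[u_yx]=\mu(v)\le[u]$. Hence $uL(G,v)\subseteq W$, as required.

We may therefore assume that all these closed sets are nowhere dense. Let $\Pi_y(p)$ be the set of paths in $\Pi_y$ with label in $R_p$. It is analytic, since $P$ is countable. As $\K$ is countable and $u_yL(G,y)\subseteq\hull$, the set $\Pi_y(\mu(y))$ is comeagre. Let $\nu(y)$ be the least residual $p$ of the sort of $y$ for which $\Pi_y(p)$ is comeagre. Then $\nu(v)\le\mu(v)\le[u]$. If $c$ is the label of the edges leaving $y$, equation~\eqref{eq:R} gives, for $p$ of the sort of $y$,
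\begin{equation}\label{eq:generic}
 \nu(y)\le p\iff\nu(y')\le p\cdot c\ \text{ for every successor }y'\text{ of }y .
\end{equation}
So $\nu$ is a potential, and it remains to show that it has a drop.

Suppose it has none. All successors $y'$ of $y$ then have the same potential, and~\eqref{eq:generic} shows that $p<\nu(y)$ implies $p\cdot c<\nu(y')$. Iterating along finite paths, we see that for $p<\nu(y)$ the set $\Pi_y(p)$ is comeagre in no cylinder. It is therefore meagre.

Along a path in $\Pi_v(\nu(v))$, a witnessing run is strictly below $\nu$ immediately after its first drop. So this path is a finite path followed by an element of some $\Pi_y(p)$ with $p<\nu(y)$. There are countably many choices for the finite path and for $p$. Hence $\Pi_v(\nu(v))$ is meagre as well as comeagre, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W'$ be an $M$-completion. Lemma~\ref{lem:equiv} gives condition~1. Lemma~\ref{lem:necessary} gives condition~2 and $\hull\subseteq W'$. A member of $\K$ included in $\hull$ is thus included in $W'$, and hence in $W$. Lemma~\ref{lem:stable} gives condition~3.

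Conversely, assume the three conditions. By Proposition~\ref{prop:hull}, $\hull$ is $M$-positional over arbitrary arenas. By Lemmas~\ref{lem:struct} and~\ref{lem:stable}, and because $\Wfin\subseteq\hull$, the objectives $W$ and $\hull$ include the same members of $\K$. So $\hull\equiv W$ by Lemma~\ref{lem:equiv}. It is the least $M$-completion by Lemma~\ref{lem:necessary}. The last assertion follows from $\Wfin\subseteq W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pi}]
The second component of $[u]$ does not depend on $u$, so there is no strict inequality in $P$. Conditions~2 and~3 hold trivially and $\hull=\Wfin$. This set is prefix-independent by~\eqref{eq:F}.
\end{proof}

\subsection{A few examples}

In this subsection $M$ has one state, and we omit it from the terminology.

\paragraph{Non-decreasing sequences.}
Let $W$ consist of the non-decreasing sequences over $\N$. In a finite arena, for $v$ in the winning region, let $f(v)$ be the largest $n$ such that Eve can win with all letters at least $n$. Every edge $v\re c v'$ if $v$ belongs to Adam, and some edge if it belongs to Eve, stays in the region and satisfies $f(v)\le c\le f(v')$. So $W$ is positional over finite arenas.

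A word outside $W$ reaches the least residual and stays there, so it is not wasteful. Thus $\hull\subseteq W$, and $W$ is drop-stable by Lemma~\ref{lem:stable}. However $[0]>[1]>\cdots$, so condition~2 alone fails.

\paragraph{Completions outside $\Sig$.}
Over $\{a,b,d\}$, let $B$ be the set of words that have infinitely many letters other than $a$ and no factor in $da^*d$. Let $B_{\mathrm{bd}}\in\Sig$ consist of the words of $B$ that omit the factor $a^n$ for some $n$.

In a finite arena, let $X_0\subseteq X_1$ be the winning regions of $d^{-1}B$ and $B$. From $X_0$, Eve can force a sequence of $a$-edges inside $X_0$ followed by a $b$-edge into $X_1$. From $X_1$, she can force a sequence of $a$-edges inside $X_1$ followed by a $b$-edge into $X_1$ or a $d$-edge into $X_0$. Let $\sigma_B$ follow a positional attractor strategy for the first task on $X_0$, and for the second on $X_1\setminus X_0$. Its plays have blocks of $a$'s of bounded length. So $\sigma_B$ wins $B_{\mathrm{bd}}$ from $X_1$ and $d^{-1}B_{\mathrm{bd}}$ from $X_0$. In particular $B_{\mathrm{bd}}\equiv B$, and both are positional over finite arenas.

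The residuals of $B$ are $[dd]<[d]<[\lambda]$. The letter $a$ fixes all three, and every letter fixes $[dd]$. So all wasteful words lie in $B$, and $B$ has a completion by Lemma~\ref{lem:stable} and Theorem~\ref{thm:main}. The constant run $[d]$ shows that every word over $\{a,b\}$ with infinitely many $b$'s is wasteful. The other words over $\{a,b\}$ are ultimately periodic and lie outside $B$, so no completion contains them.

Every completion therefore meets $\{a,b\}^\omega$ exactly in the B\"uchi condition, which is not $\Sig$. Thus $B_{\mathrm{bd}}$ has completions, but none is in $\Sig$ and none is included in $B_{\mathrm{bd}}$.

\paragraph{Failure of drop-stability.}
A small enlargement of $B_{\mathrm{bd}}$ violates condition~3 alone.

\begin{proposition}
The $\Sig$ objective $W=B_{\mathrm{bd}}\cup\{a,b\}^*a^\omega$ is positional over finite arenas and has four residuals, but has no completion.
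\end{proposition}

\begin{proof}
Put $V=W\cap\{a,b\}^\omega$. It is the union of the objectives ``finitely many occurrences of $z$'' for $z\in\{b,a,a^2,\dots\}$. Each of these, extended by a letter that is skipped when reading, is recognised by a finite monotone co-B\"uchi automaton and so is positional~\cite{Kop06,OS26}. The skipped letter is strongly neutral in the sense of~\cite{OS26}, where it is proved that countable unions of positional prefix-independent $\Sig$ objectives with such letters are positional. Hence $V$ is positional.

Given a finite arena, define $X_0$, $X_1$ and $\sigma_B$ as above. Delete $X_1$ and add two vertices of Adam: $\top$ with a $b$-loop, and $\bot$ with an $a$-loop and a $b$-loop. Replace the $a$- and $b$-edges into $X_1$, and the $d$-edges into $X_0$, by $b$-edges into $\top$. Replace the other $d$-edges by $b$-edges into $\bot$.

When Eve follows a strategy winning $W$, the first $d$-edge, if any, leads into $X_0$. So if she wins $W$ from $v\notin X_1$, she wins $V$ from $v$ in the new arena. Take a positional strategy winning $V$ from all such vertices; its plays avoid $\bot$. Together with $\sigma_B$ on $X_1$, it wins $W$ from the whole winning region, since $\{a,b\}^*B_{\mathrm{bd}}\subseteq B_{\mathrm{bd}}$.

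The residuals of $W$ are $[dd]<[d]<[db]<[\lambda]$. Take $u=\lambda$ and one vertex with potential $[d]$, an $a$-loop and a $b$-loop. Only the $b$-loop is a drop. All paths with finitely many drops have their label in $W$, whereas $aba^2ba^3b\cdots\notin W$. So $W$ is not drop-stable.
\end{proof}

\section{From finite to arbitrary arenas with general memory}\label{sec:memory}

In this section residuals are taken for the one-state skeleton. A \emph{strategy graph} for an arena $A$ is a sinkless graph $S$ with a label-preserving graph morphism $\pi\colon S\to A$ such that, whenever $\pi(s)$ belongs to Adam, every edge leaving $\pi(s)$ lifts to an edge leaving $s$. We call the vertices of $S$ \emph{nodes}. Its \emph{memory} is at most $k$ if each vertex of $A$ has at most $k$ nodes above it.

An objective $W$ has \emph{memory at most $k$} over a class of arenas if each of them has a strategy graph of memory at most $k$ in which every vertex of the winning region lies below a node $s$ with $L(S,s)\subseteq W$. The case $k=1$ is positionality.

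Fix $W$, $k$ and $n=|P|$ as in Theorem~\ref{thm:memory}. An arena is \emph{tracked} if it comes with a map $r$ from vertices to $P$ such that $r(v')=r(v)\cdot c$ for every edge $v\re c v'$, and Eve wins $F_{r(v)}$ from every vertex $v$. A strategy graph for it is \emph{sound} if $\pi$ is surjective and $L(S,s)\subseteq F_{r(\pi(s))}$ for all nodes $s$.

\subsection{Arenas without consecutive moves of Eve}

Call an arena \emph{separated} if all successors of Eve's vertices belong to Adam.

\begin{lemma}\label{lem:separated}
Every separated tracked arena has a sound strategy graph of memory at most $k$.
\end{lemma}

\begin{proof}
We divide the arena into well-ordered layers and fold each layer onto a finite arena.

\emph{Layers.} For each $v$, fix a strategy winning $F_{r(v)}$ from $v$. Let $T$ consist of the histories consistent with the strategy of their first vertex. Enumerate $\K$ as $H_0,H_1,\dots$. For $t\in T$ starting in $v$ and labelled $x$, let $j(t)$ be the least $j$ with $H_j\in r(v)$ and $x^{-1}H_j\ne\emptyset$. It exists because $t$ extends to a winning play. Put $H(t)=x^{-1}H_{j(t)}$. This language belongs to the residual of the last vertex of $t$.

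The index $j$ is non-decreasing and bounded along every play with all prefixes in $T$. We can therefore define ordinals by
\[
 \rho(t)=\sup\{\rho(t')+1\mid t'\in T\text{ extends }t\text{ and }j(t')>j(t)\}.
\]
Extending a history does not increase $\rho$, and decreases it if $j$ changes. So $\key(t)=(\rho(t),j(t))$ does not increase in the lexicographic order. Let $\key(v)$ be the least key of a history in $T$ ending in $v$, and call the histories attaining it \emph{minimal}. Put
\[
 X(v)=\{H(t)\mid t\text{ is minimal and ends in }v\}.
\]

Keep only the edges $e$ such that $te\in T$ for some minimal $t$. This keeps all edges of Adam, and no remaining edge increases the key of the vertex. Call an edge \emph{level} if it preserves this key. If a vertex of Eve has a remaining edge that is not level, keep just that edge there and call the vertex \emph{free}.

If $e$ is a level $c$-edge, $t$ is minimal and $te\in T$, then $te$ is minimal and $H(te)=c^{-1}H(t)$. Hence for every $H\in X(v)$:
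\begin{itemize}
\item[(a)] if $v$ belongs to Adam, every level edge $v\re c v'$ has $c^{-1}H\in X(v')$;
\item[(b)] if $v$ belongs to Eve and is not free, some level edge $v\re c v'$ has $c^{-1}H\in X(v')$.
\end{itemize}

\emph{Folding.} The \emph{type} of $v$ records its owner, $\key(v)$, $r(v)$ and $X(v)$. For a vertex of Eve, it also records the set of pairs $(c,\text{type of }v')$ over its level edges $v\re c v'$. This is not circular, since the arena is separated. For a fixed key $\kappa=(\alpha,j)$ there are finitely many types. Indeed, $P$ is finite, the members of $X(v)$ are quotients of $H_j$, and level edges carry letters used in $H_j$.

Build a finite arena $A_\kappa$ on these types, with their recorded owners and the images of the level edges. If a type $\tau$ has no outgoing edge, give it to Eve and attach, for each $H\in X(\tau)$, an exit $c(c^{-1}H)$ with $c^{-1}H\ne\emptyset$. At every type $\tau$, attach an entrance labelled by a word $u_\tau$ with $[u_\tau]=r(\tau)$.

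Eve wins $W$ from every entrance. On reaching $\tau$ she picks $H\in X(\tau)$. By (a) and (b), she can ensure that after each further word $x$, the quotient $x^{-1}H$ lies in the set $X$ of the current type. If she meets a type with exits, she takes the exit for that quotient. As $H$ is closed, the label of the play lies in $u_\tau H\subseteq W$.

By hypothesis, $A_\kappa$ has a strategy graph $S_\kappa$ of memory at most $k$ that wins from all entrances. It is finite. Call a node $s$ above a type $\tau$ \emph{good} if $L(S_\kappa,s)\in r(\tau)$. Following the entrance at $\tau$ shows that $\tau$ has a good node. A successor of a good node is good whenever it lies above a type.

\emph{Unfolding.} Let $S$ have the nodes $(v,s)$, where $s$ is a good node of $S_{\key(v)}$ above the type of $v$. For a level edge $v\re c v'$, put $(v,s)\re c(v',s')$ whenever $s\re c s'$ in $S_{\key(v)}$. For a remaining edge that is not level, put $(v,s)\re c(v',s')$ for all such $s,s'$.

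All edges of Adam lift: the level ones by the corresponding property of $S_\kappa$, and the others because every type has a good node. The edge of a free vertex lifts for the latter reason. At any other vertex $v$ of Eve, each move available at its type is realised by a level edge from $v$ itself. So $S$ is a strategy graph with between $1$ and $k$ nodes above each vertex.

Along an infinite path from $(v,s)$, the key is eventually some constant $\kappa$. The label then lies in a set $xL(S_\kappa,s')$ with $L(S_\kappa,s')\in r(v)\cdot x$. By~\eqref{eq:F} it lies in $F_{r(v)}$, so $S$ is sound.
\end{proof}

\subsection{A completeness result for memory}

\begin{lemma}\label{lem:double}
Every tracked arena $A$ has a sound strategy graph of memory at most $k(k+1)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:separated} twice. For each edge $f$ leaving a vertex $v'$ of Eve, add a vertex $\langle f\rangle$ of Adam, with residual $r(v')$, whose only outgoing edge has the label and target of $f$. Replace each edge $v\re c v'$ between two vertices of Eve by the edges $v\re c\langle f\rangle$, for all $f$ leaving $v'$. In the resulting arena $A_1$, Eve simply announces two consecutive moves at once. It is separated and tracked, so it has a sound strategy graph $S_1$ of memory at most $k$.

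Turn $S_1$ into an arena $A_2$ as follows. Give Adam all nodes above the original vertices of $A$. For each vertex $v'$ of Eve in $A$, merge all nodes above the vertices $\langle f\rangle$, with $f$ leaving $v'$, into one vertex of Eve, keeping their edges. The successors of a merged vertex lie above original vertices, so $A_2$ is separated. It is tracked, with the inherited residuals, since $S_1$ is a sound strategy graph for it. Let $S_2$ be a sound strategy graph for $A_2$ of memory at most $k$.

The natural morphism $A_2\to A$ is surjective, preserves residuals, and has at most $k+1$ vertices above each vertex. The preimages of Adam's vertices belong to Adam, and all his edges lift. So $S_2\to A_2\to A$ is a sound strategy graph of memory at most $k(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Over a finite arena, a strategy graph of finite memory is finite, so it wins $\Wfin$ wherever it wins $W$. Since $\Wfin\subseteq W$, we get $\Wfin\equiv W$.

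Given any arena $A$, form the product $A\times P$, with edges $(v,p)\re c(v',p\cdot c)$, and keep the pairs $(v,p)$ such that Eve wins $F_p$ from $v$. By~\eqref{eq:F}, neither Adam's moves nor Eve's winning strategies leave this set. It is thus a tracked arena, and it is separated if $A$ is. It contains $(v,[\lambda])$ whenever Eve wins $\Wfin$ from $v$. Applying Lemma~\ref{lem:separated} or~\ref{lem:double} and projecting to $A$ proves items~1 and~2.

For item~3, we have $n=1$. Replace every edge $v\re c v'$ by a path $v\re c\bullet\re\varepsilon v'$ through a fresh vertex of Adam. The map $w\mapsto w_0\varepsilon w_1\varepsilon\cdots$ preserves membership in $W$ in both directions. Images and preimages of members of $\K$ under this map are in $\K$, so it also preserves membership in $\Wfin$ in both directions. Apply item~1 to the new, separated arena and contract the added steps.
\end{proof}

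Finiteness of $n$ cannot be omitted. For the non-decreasing sequences, take one vertex of Eve with an entrance labelled $i$ and an exit $\{i^\omega\}$ for every $i\in\N$. Under any finitely equivalent objective, Eve wins from every entrance, but no finite number of nodes above this vertex suffices.

\section{Conclusion}

Over a countable alphabet and for a fixed finite skeleton, an objective that is $M$-positional over finite arenas has an $M$-completion unless its residuals are ill-founded or it fails drop-stability. The least completion is obtained by adding the wasteful words to the finitary substitute. For general memory and finitely many residuals, the finitary substitute keeps the memory bounded.

\paragraph{Open questions.}
We do not know whether the bound $k(k+1)$ can be lowered to $k$ for prefix-independent objectives without a neutral letter; Corollary~\ref{cor:pi} does so for $k=1$. We also have no exact analogue of Theorem~\ref{thm:main} for general memory $k\ge2$, where the residuals need not be linearly ordered.

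\appendix

\section{Proof of the structuration lemma}\label{app}

Let $W$ be $M$-positional over finite arenas. We consider finite sinkless sorted graphs $G$ with a set of \emph{initial} vertices, all of sort $m_0$. Such a graph is \emph{safe} if $L(G,v)\subseteq W$ for every initial $v$. Write $\Out_G(v)=\{(c,v')\mid v\re c v'\text{ in }G\}$.

For vertices $g,h$ of the same sort, let $G[h,g]$ be $G$ with one fresh vertex $z$ that is entered like $h$ and left like $g$. That is, there is an edge $v\re c z$ for each edge $v\re c h$ of $G$, the outgoing edges of $z$ are given by $\Out_G(g)$, and $z$ is initial if $h$ is. Note that $z$ has no loop.

\begin{claim}\label{cl:one}
If $G$ is safe, then $G[h,g]$ or $G[g,h]$ is safe.
\end{claim}

\begin{proof}
Give all vertices of $G$ to Adam. For each $(e,f)\in\Out_G(g)\times\Out_G(h)$, add a vertex $z_{e,f}$ of Eve whose outgoing edges are given by $e$ and $f$. For each edge $v\re c g$ or $v\re c h$ of $G$, add all the edges $v\re c z_{e,f}$. This is a finite sorted arena.

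Eve wins from every initial vertex. After $v\re c z_{e,f}$ she plays $e$ if $v\re c g$ is an edge of $G$, and $f$ otherwise, so the play has the label of a path of $G$. If $g$ or $h$ is initial, she likewise wins from every $z_{e,f}$. Let $\sigma$ be an $M$-strategy winning from all these vertices. In plays from them, every history ending in $z_{e,f}$ has the sort of $g$, so $\sigma$ makes one fixed choice there.

Suppose that for each $e$ there is an $f$ such that $\sigma$ chooses $e$ at $z_{e,f}$. Take an infinite path of $G[h,g]$ from an initial vertex, and replace each visit to $z$ that is left through $e$ by such a $z_{e,f}$. This gives a play consistent with $\sigma$ with the same label. Hence $G[h,g]$ is safe.

Otherwise there is an $e$ such that $\sigma$ chooses $f$ at $z_{e,f}$ for every $f$. The same argument then shows that $G[g,h]$ is safe.
\end{proof}

\begin{claim}\label{cl:three}
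If $G$ is safe, then one can add $\Out_G(g)$ to the outgoing edges of $h$, or $\Out_G(h)$ to those of $g$, and obtain a safe graph.
\end{claim}

\begin{proof}
Apply Claim~\ref{cl:one} three times in succession, always to the pair $g,h$, and let $G^+$ be the resulting safe graph. Two of the three extensions have the same direction, say $[h,g]$. Let $z$ and $z'$ be the vertices they add, in this order. Both have all the incoming edges that $h$ has in $G$ and all the outgoing edges that $g$ has in $G$. Both are initial if $h$ is.

Suppose that $g\re c h$ in $G$. Then $z\re c h$ and $g\re c z$ are present when $z'$ is added. Therefore $G^+$ contains both $z\re c z'$ and $z'\re c z$.

Let $G'$ be $G$ with $\Out_G(g)$ added at $h$, and take an infinite path of $G'$ from an initial vertex. Consider its visits to $h$ that are left through an edge not in $G$, and replace them alternately by $z$ and $z'$. The result is a path of $G^+$ from an initial vertex with the same label; the preceding paragraph supplies the edges between consecutive replaced visits. So $G'$ is safe.
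\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
The empty language is linear, so let $K\ne\emptyset$. Taking a product with $M$, write $K=L(G,v_0)$ for a safe graph $G$ with the single initial vertex $v_0$. As long as two vertices of the same sort have incomparable sets of outgoing edges, apply Claim~\ref{cl:three} to them. Each application adds an edge and introduces no new vertex or letter, so the process ends in a safe graph $G'$.

Put $K'=L(G',v_0)$; then $K\subseteq K'\subseteq W$. Inclusion between sets of outgoing edges implies inclusion between languages. So the languages $L(G',v)$, for $v$ of a given sort, form a finite chain. A quotient $x^{-1}K'$ is a union of members of the chain for the sort of $x$. Hence $K'$ is linear.

Finally, suppose that $[u]$ and $[u']$ have the same sort and are incomparable. Choose $H$ in $[u]$ but not in $[u']$, and $H'$ in $[u']$ but not in $[u]$. Include $uH\cup u'H'$ in a linear $K'\subseteq W$. By symmetry, assume $u^{-1}K'\subseteq u'^{-1}K'$. Then $u'H\subseteq K'\subseteq W$, contrary to the choice of $H$.
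\end{proof}

\end{document}
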